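# For which Dinkelbach parameters are the duals of a multiobjective fractional problem comparable?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dinkelbach's approach attaches to a convex–concave fractional problem with $m$ objectives a family of convex problems $(P_\mu)$. Boţ, Chares and Wanka compared the image sets of four duals of $(P_\mu)$. Under a constraint qualification the Fenchel and Fenchel–Lagrange duals have the same image set, which contains those of the Wanka–Boţ and Ohlendorf–Tammer duals. The four remaining inclusions can fail. We ask for which parameters they hold when the problem is fixed.

Under the same qualification, we determine all possible answers on an open box $0<\mu<\bar\mu$ where the image sets are nonempty. The sets on which the Ohlendorf–Tammer and Fenchel images coincide are exactly the $G_\delta$ lower sets. For the Wanka–Boţ and Fenchel images they are exactly the $G_\delta$ sets. For $m\ge2$, the two inclusions between the Wanka–Boţ and Ohlendorf–Tammer images hold on a pair of $\Pi^1_2$ sets, and every such pair occurs with linear ratios. Whether these sets are always Lebesgue measurable is therefore independent of ZFC. If all data are affine, three of the four inclusions do not depend on the parameter in the box, and deciding the fourth is $\Pi_2^p$-hard when $m$ is part of the input.

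## 1 Introduction

A multiobjective problem with objectives $f_i/h_i$, where $f_i$ is convex and $h_i$ is concave, can be studied through the convex problems $(P_\mu)$ with objectives $f_i-\mu_ih_i$ ([2], [8]). Boţ, Chares and Wanka [3] considered four duals of $(P_\mu)$: one of Wanka–Boţ type ([17]), the dual of Ohlendorf and Tammer ([14]), and the Fenchel–Lagrange and Fenchel duals. Under a constraint qualification they proved that the corresponding image sets in $\mathbb R^m$ have the same maximal elements and satisfy
$$D_W^{(\mu)}\cup D_O^{(\mu)}\subseteq D_{FL}^{(\mu)}=D_F^{(\mu)}.$$
Three examples in [3] show that no further inclusion is valid in general. In all three the denominators are constant, so a change of $\mu$ only translates the four sets by a common vector. The examples thus leave open whether the parameter affects the comparison.

Our aim is to describe, for each inclusion that can fail, the possible sets of parameters at which it holds. We assume the constraint qualification and scale the denominators so that the image sets are nonempty for $\mu\in Q=(0,1)^m$. The subsets of $Q$ that occur are exactly the following.

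| Inclusion | Possible parameter sets in $Q$ |
|---|---|
| $D_F^{(\mu)}\subseteq D_O^{(\mu)}$ | the $G_\delta$ lower sets |
| $D_F^{(\mu)}\subseteq D_W^{(\mu)}$ | the $G_\delta$ sets |
| $D_O^{(\mu)}\subseteq D_W^{(\mu)}$, or its reverse, for $m=1$ | the unions of an analytic and a coanalytic set |
| $D_O^{(\mu)}\subseteq D_W^{(\mu)}$ and its reverse, for $m\ge2$ | the pairs of $\Pi^1_2$ sets |

Thus the first inclusion persists when $\mu$ decreases. For a single ratio, the second can hold precisely at the irrational points of $Q$, but never precisely at the rational ones. For two ratios, the usual axioms of set theory do not decide whether the other two always hold on measurable sets.

Image sets of vector duals have also been compared in [4], [5], [6] and [7]. Like [3], these works establish inclusions for whole classes of problems, give conditions for equality, and show strictness by examples. We know of no earlier result on how the inclusions depend on the Dinkelbach parameter. Our constructions start from the classical observation that a convex function on a Euclidean ball can have very irregular boundary values (cf. [15, §10]). For other appearances of projective sets and undecidable measurability questions in analysis, see [1] and [9].

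Section 2 contains the notation and the results we quote. In Section 3 we formulate the duals, derive the restrictions in the table, and construct problems showing that there are no others. We finish with the case of affine data.

## 2 Preliminaries

Inequalities between vectors, products $\lambda\mu$ and quotients $\nu/\lambda$ are understood componentwise. The norm is Euclidean, and
$$e=(1,\dots,1)^T,\qquad \Lambda=\{\lambda\in\mathbb R^m:\lambda>0,\ e^T\lambda=1\},\qquad Q=(0,1)^m .$$

**Definition 2.1.** A set $E\subseteq\operatorname{int}\mathbb R^m_+$ is a *lower set* if $\mu\in E$ and $0<\mu'\le\mu$ imply $\mu'\in E$.

**Definition 2.2.** For $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and $A\subseteq\mathbb R^n$ put $F_A^*(p)=\sup_{x\in A}[p^Tx-F(x)]$ and $F^*=F^*_{\mathbb R^n}$. The function $\chi_A$ equals $0$ on $A$ and $+\infty$ elsewhere.

The primal problem is
$$(P)\qquad \operatorname*{v-min}_{x\in A}\Big(\frac{f_1(x)}{h_1(x)},\dots,\frac{f_m(x)}{h_m(x)}\Big)^T,\qquad A=\{x\in\mathbb R^n:g(x)\le0\}.$$
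The $f_i$ are proper convex functions, the $h_i$ are real-valued concave functions that are positive on $A$, and $g=(g_1,\dots,g_k)^T$ has real-valued convex components. For $\mu>0$, the problem $(P_\mu)$ has the same feasible set and the objectives $f_i-\mu_ih_i$. We assume throughout the condition used in [3].

**Constraint qualification (CQ).** Some $x'\in A\cap\bigcap_i\operatorname{ri}(\operatorname{dom}f_i)$ satisfies $g_j(x')<0$ for every non-affine $g_j$.

For $\lambda,\nu>0$ let
$$V(\lambda,\nu)=\inf_{x\in A}\,[\lambda^Tf(x)-\nu^Th(x)]\in[-\infty,+\infty).$$
Since $h>0$ on $A$, the function $V$ is nonincreasing in $\nu$.

**Theorem 2.1** ([15], Theorems 16.4 and 28.2, Corollary 7.5.1).

(a) *If the relative interiors of the domains of the proper convex functions $F_1,\dots,F_l$ have a common point, then $(\sum_jF_j)^*(p)=\min\{\sum_jF_j^*(p_j):\sum_jp_j=p\}$.*

(b) *If $V(\lambda,\nu)$ is finite, then it equals $\inf_{\mathbb R^n}[\lambda^Tf-\nu^Th+\bar q^Tg]$ for some $\bar q\ge0$.*

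(c) *A finite lower semicontinuous convex function on a closed segment is continuous.*

**Definition 2.3.** A subset of a Polish space $X$ is $G_\delta$ if it is a countable intersection of open sets. It is *analytic* if it is the projection of a Borel subset of $X\times Y$ for some Polish space $Y$, and *coanalytic* if its complement is analytic. Projections of coanalytic sets are called $\Sigma^1_2$ sets, and their complements are called $\Pi^1_2$ sets.

These are the boldface classes of descriptive set theory.

**Theorem 2.2.**

(a) ([11, §§14, 21]) *Every analytic subset of $X$ is the projection of a $G_\delta$ subset of $X\times(0,\frac12)$. Analytic subsets of $\mathbb R^m$ are Lebesgue measurable.*

(b) ([11, §37]) *The class $\Sigma^1_2$ contains the analytic and coanalytic sets and is closed under finite intersections and projections. For any uncountable Polish space $Y$, every $\Sigma^1_2$ subset of $X$ is the projection of a coanalytic subset of $Y\times X$.*

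(c) ([10, Chapter 25], [13]) *Under Gödel's axiom of constructibility there is a nonmeasurable $\Pi^1_2$ subset of $(0,1)$. Under Martin's axiom together with the negation of the continuum hypothesis, all $\Pi^1_2$ subsets of $\mathbb R^m$ are measurable. Each hypothesis is consistent with ZFC if ZFC is consistent.*

## 3 Dependence of the inclusions on the parameter

### 3.1 The dual problems and their scalar values

We recall the image sets from [3]. The dual variables $\lambda>0$ and $p,u_i,v_i\in\mathbb R^n$ vary freely, and we abbreviate $\bar u=\sum_j\lambda_j(u_j+v_j)$.

The set $D_W^{(\mu)}$, denoted $D_\mu\cap\mathbb R^m$ in [3], consists of the $y\in\mathbb R^m$ of the form
$$y_i=-f_i^*(u_i)-(-\mu_ih_i)^*(v_i)-(q_i^Tg)^*\Big(-\frac{\bar u}{m\lambda_i}\Big)+t_i,\qquad i=1,\dots,m,$$
where $q_i\in\mathbb R^k$, $\sum_i\lambda_iq_i\ge0$ and $\lambda^Tt=0$. The set $D_O^{(\mu)}$ is defined by the equation
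$$\lambda^Ty=-(\lambda^Tf)^*_A(p)-\big(-(\lambda\mu)^Th\big)^*_A(-p),$$
and $D_F^{(\mu)}$ by the inequality
$$\lambda^Ty\le-\sum_i\lambda_i\big[f_i^*(u_i)+(-\mu_ih_i)^*(v_i)\big]-\chi_A^*(-\bar u).$$
Under (CQ) the Fenchel–Lagrange image set equals $D_F^{(\mu)}$ by [3, Theorem 3.2], so it needs no separate treatment.

**Definition 3.1.** Let $M=\{\mu>0:D_F^{(\mu)}\neq\emptyset\}$. For $X,Y\in\{F,O,W\}$ let
$$I_{XY}=\{\mu\in M:D_X^{(\mu)}\subseteq D_Y^{(\mu)}\}.$$
We call $(P)$ *normalized* if it satisfies (CQ) and $Q\subseteq M$.

For $\lambda,\nu>0$ define
$$\varphi_O(\lambda,\nu,p)=\inf_{x\in A}[\lambda^Tf(x)-p^Tx]+\inf_{x\in A}[p^Tx-\nu^Th(x)]$$
and, with infima over $\mathbb R^n$,
$$\begin{aligned}\varphi_W(\lambda,\nu,u,v,q)={}&\sum_i\inf_x[\lambda_if_i(x)-u_i^Tx]+\sum_i\inf_x[-\nu_ih_i(x)-v_i^Tx]\\&+\frac1m\sum_i\inf_x\Big[q_i^Tg(x)+\sum_j(u_j+v_j)^Tx\Big].\end{aligned}$$
We write both functions as $\varphi_X(\lambda,\nu,\xi)$, where $\xi$ ranges over the convex cone $Z_O=\mathbb R^n$ or $Z_W=\{(u,v,q):\sum_iq_i\ge0\}$, respectively. Each is a sum of infima of linear functions of $(\lambda,\nu,\xi)$. It is therefore concave, positively homogeneous and upper semicontinuous, and it never equals $+\infty$.

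Let $R_X(\lambda,\mu)$ be the set of finite values of $\varphi_X(\lambda,\lambda\mu,\cdot)$ on $Z_X$.

**Lemma 3.1.** *Let $X\in\{O,W\}$. The set $R_X(\lambda,\mu)$ is empty if $V(\lambda,\lambda\mu)=-\infty$. Otherwise it is an interval with maximum $V(\lambda,\lambda\mu)$. Moreover,*
$$D_X^{(\mu)}=\bigcup_{\lambda\in\Lambda}\{y:\lambda^Ty\in R_X(\lambda,\mu)\},\qquad D_F^{(\mu)}=\bigcup_{\lambda\in\Lambda}\{y:\lambda^Ty\le V(\lambda,\lambda\mu)\}.\tag{1}$$

*Proof.* By Theorem 2.1(c), the finite values form an interval. Evaluating all infima at a common point of $A$ gives $\varphi_X\le V$. The same bound holds for the right-hand side in the definition of $D_F^{(\mu)}$.

Suppose $V$ is finite. By Theorem 2.1(b) and (a), there are $u,v$ and $q_1=\dots=q_m=\bar q\ge0$ with $\varphi_W=V$. Since $\bar q^Tg\le0$ on $A$, the choice $p=-\sum_iv_i$ gives $\varphi_O\ge\varphi_W=V$. For the same reason, the right-hand side defining $D_F^{(\mu)}$ equals $V$ at $(u_i/\lambda_i,v_i/\lambda_i)$.

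This proves (1) for $F$, and for $O$ the formula is the definition. In the definition of $D_W^{(\mu)}$ the vector $t$ ranges over $\lambda^\perp$, so only $\lambda^Ty$ is prescribed. Its value is $\varphi_W$ at the variables $\lambda_iu_i$, $\lambda_iv_i$ and $m\lambda_iq_i$. In all three cases, homogeneity allows us to take $\lambda\in\Lambda$. ∎

In particular, $M$ is a lower set. If $\bar\mu\in M$, replacing $h_i$ by $\bar\mu_ih_i$ gives a normalized problem and turns the box $0<\mu<\bar\mu$ into $Q$. These boxes cover $\operatorname{int}M$.

**Lemma 3.2.** *Let $\mu\in M$ and $X\in\{O,W\}$.*

(a) *If $y\in D_F^{(\mu)}$ and $\lambda^Ty\ge r$ for some $\lambda\in\Lambda$ and $r\in R_X(\lambda,\mu)$, then $y\in D_X^{(\mu)}$.*

(b) *One has $\mu\in I_{FX}$ if and only if $\bigcup_{\lambda\in\Lambda}R_X(\lambda,\mu)$ is unbounded below.*

*Proof.* (a) The function $(\lambda,\xi)\mapsto\varphi_X(\lambda,\lambda\mu,\xi)-\lambda^Ty$ takes a finite nonpositive value by assumption, and a nonnegative value by Lemma 3.1. It is continuous on the segment joining the two points, so it has a zero.

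(b) If the union is unbounded below, then (a) applies to every $y\in D_F^{(\mu)}$, because $\lambda^Ty\ge\min_iy_i$ on $\Lambda$. If it is bounded below, then $-te\in D_F^{(\mu)}\setminus D_X^{(\mu)}$ for large $t$. ∎

### 3.2 Restrictions on the parameter sets

We first prove a monotonicity property of the Ohlendorf–Tammer dual. It rests on the positivity of the denominators.

**Theorem 3.1.** *Under (CQ), $I_{FO}$ is a lower set.*

*Proof.* With $x'$ from (CQ), put
$$\delta_f(\lambda,p)=\sup_{x\in A}\big[p^T(x-x')-\lambda^T(f(x)-f(x'))\big],$$
$$\delta_h(\nu,p)=\sup_{x\in A}\big[\nu^T(h(x)-h(x'))-p^T(x-x')\big].$$
Both quantities are nonnegative, and $\varphi_O=\lambda^Tf(x')-\nu^Th(x')-\delta_f-\delta_h$.

Let $\mu\in I_{FO}$, $0<\mu'\le\mu$ and $\theta=\min_i\mu_i'/\mu_i$. For $\lambda\in\Lambda$ write $\nu=\lambda\mu$ and $\nu'=\lambda\mu'$. By Lemma 3.2(b) it suffices to show that, whenever $\delta=\delta_f(\lambda,p)+\delta_h(\nu,p)$ is finite, some $p'$ satisfies
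$$\theta\delta/2\le\delta_f(\lambda,p')+\delta_h(\nu',p')<+\infty.\tag{2}$$

If $\delta_f(\lambda,p)\ge\delta/2$, take $p'=p$. As $h>0$ on $A$, we have $\delta_h(\nu',p)\le\delta_h(\nu,p)+(\nu-\nu')^Th(x')$, and (2) follows.

Otherwise $\delta_h(\nu,p)\ge\delta/2$. Apply Theorem 2.1(a) to the functions $\nu_i(\chi_A-h_i)$, all of which have domain $A$. We obtain a decomposition $p=\sum_i\nu_ip_i$ with $\delta_h(\nu,p)=\sum_i\nu_i\delta_i$, where
$$\ell_i(x)=h_i(x)-h_i(x')-p_i^T(x-x'),\qquad \delta_i=\sup_A\ell_i\in[0,+\infty).$$
Thus $\sup_A\sum_i\nu_i\ell_i=\sum_i\nu_i\sup_A\ell_i$, so the $\ell_i$ have a common maximizing sequence. For $p'=\sum_i\nu_i'p_i$ this gives
$$\theta\delta/2\le\sum_i\nu_i'\delta_i=\delta_h(\nu',p')<+\infty.$$
Positivity of $h_i$ gives $-p_i^T(x-x')\le\delta_i+h_i(x')$ on $A$. Hence
$$\delta_f(\lambda,p')\le\delta_f(\lambda,p)+\sum_i(\nu_i-\nu_i')\big(\delta_i+h_i(x')\big)<+\infty,$$
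which proves (2). ∎

**Theorem 3.2.** *Under (CQ), $I_{FO}\cap\operatorname{int}M$ and $I_{FW}\cap\operatorname{int}M$ are $G_\delta$ sets.*

*Proof.* Let $X\in\{O,W\}$. For $c\in\mathbb R$, let $U(c)$ be the set of $\mu\in\operatorname{int}M$ for which there are $\lambda>0$ and $\xi\in Z_X$ with
$$-\infty<\varphi_X(\lambda,\lambda\mu,\xi)<c\,e^T\lambda .$$
By Lemma 3.2(b), $I_{FX}\cap\operatorname{int}M=\bigcap_{N\ge1}U(-N)$. We show that $U(c)$ is open.

Fix $\mu\in U(c)$ with corresponding $\lambda$ and $\xi$. Choose $\bar\mu>\mu$ and $\bar\lambda>0$ with $V(\bar\lambda,\bar\lambda\bar\mu)$ finite. Let $C$ be a closed cube centred at $\mu$ whose points satisfy $0<\sigma\le\bar\mu$. For each vertex $\sigma$ of $C$, Lemma 3.1 provides $\xi_\sigma\in Z_X$ with $\varphi_X(\bar\lambda,\bar\lambda\sigma,\xi_\sigma)$ finite. Taking convex combinations, we extend this choice to a bounded family $(\xi_\sigma)_{\sigma\in C}$ with the same property.

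By concavity and homogeneity, $\varphi_X$ is finite at
$$(\lambda+\varepsilon\bar\lambda,\ \lambda\mu+\varepsilon\bar\lambda\sigma,\ \xi+\varepsilon\xi_\sigma),\qquad\varepsilon>0,\ \sigma\in C.$$
By upper semicontinuity, there is one $\varepsilon>0$ for which all these values are less than $c\,e^T(\lambda+\varepsilon\bar\lambda)$. The corresponding parameters are
$$\mu+\frac{\varepsilon\bar\lambda}{\lambda+\varepsilon\bar\lambda}(\sigma-\mu),\qquad\sigma\in C,$$
and they fill a neighbourhood of $\mu$. ∎

**Theorem 3.3.** *For a normalized problem, $I_{OW}\cap Q$ and $I_{WO}\cap Q$ are $\Pi^1_2$ sets. If $m=1$, each is the union of an analytic and a coanalytic set.*

*Proof.* Let $\{X,Y\}=\{O,W\}$. The set $\Gamma_X=\{(\mu,y):\mu\in Q,\ y\in D_X^{(\mu)}\}$ is analytic, being a projection of the Borel set on which $\varphi_X(\lambda,\lambda\mu,\xi)=\lambda^Ty$. The set $Q\setminus I_{XY}$ is the projection of $\Gamma_X\setminus\Gamma_Y$ and is therefore $\Sigma^1_2$.

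If $m=1$, then $D_X^{(\mu)}$ and $D_Y^{(\mu)}$ are intervals with the same maximum. The function $\alpha_X(\mu)=\inf D_X^{(\mu)}$ is Borel on $Q$, since the sets $U(c)$ are open. Hence $B_X=\{\mu\in Q:\alpha_X(\mu)\in D_X^{(\mu)}\}$ is analytic. The assertion follows from
$$I_{XY}\cap Q=\{\alpha_X>\alpha_Y\}\cup\Big(\{\alpha_X=\alpha_Y\}\cap\big(B_Y\cup(Q\setminus B_X)\big)\Big).\qquad∎$$

### 3.3 Prescribing the coincidence with the Fenchel dual

All constructions in this and the next subsection use one family of convex functions. Let $\omega:\Lambda\times Q\times(0,1)\to[0,+\infty)$ be lower semicontinuous, and put
$$J_\omega(\lambda,\mu)=\bigcup_{0<w<1}[0,\omega(\lambda,\mu,w)].$$
Let $\mathbb B$ and $\mathbb S$ be the closed unit ball and the unit sphere of $\mathbb R^m\times\mathbb R^m\times\mathbb R^2$. Define $s$ on $\mathbb S$ by
$$s(\alpha,\beta,\zeta)=\|\zeta\|\;\omega\Big(\frac{\alpha}{e^T\alpha},\frac\beta\alpha,\frac{\zeta_1}{\zeta_1+\zeta_2}\Big)\qquad\text{if }0<\beta<\alpha\text{ and }\zeta_1\zeta_2>0,$$
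and $s=0$ elsewhere. The first case describes a relatively open set, so $s$ is lower semicontinuous. It is also even in $\zeta$. For $\eta=(a,b,z)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^2$ set
$$G(\eta)=\sup_{r\in\mathbb S}\,[r^T\eta-s(r)].$$
Finally, let $\rho(\gamma)=\sqrt{1-\|\gamma\|^2}$. This function is strictly concave on the closed unit ball of $\mathbb R^{2m}$.

**Lemma 3.3.**

(a) *$G$ is real-valued and convex, and $G(a,b,z)\ge\|(a,b)\|$, with equality for $z=0$.*

(b) *$G^*$ is nonnegative, has domain $\mathbb B$ and equals $s$ on $\mathbb S$. Also, $G^*(\gamma,0)=0$ for $\|\gamma\|\le1$.*

(c) *Let $\|\gamma\|\le1$. If $\gamma$ is a positive multiple of $(\lambda,\lambda\mu)$ with $(\lambda,\mu)\in\Lambda\times Q$, the set of finite values of $G^*(\gamma,\cdot)$ is $\rho(\gamma)J_\omega(\lambda,\mu)$. Otherwise it is $\{0\}$.*

*Proof.* Since $s\ge0$, and $s=0$ where $\zeta=0$, we have $\|(a,b)\|\le G(\eta)\le\|\eta\|$. This proves (a). It also shows that $G^*\ge0$, that $G^*=+\infty$ outside $\mathbb B$, and that $G^*(\gamma,0)=0$ for $\|\gamma\|\le1$.

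By definition $G^*\le s$ on $\mathbb S$, so $G^*$ is finite on $\mathbb B$ by convexity. For $r\in\mathbb S$ and $t>0$,
$$G^*(r)\ge t-G(tr)=\inf_{r'\in\mathbb S}\Big[s(r')+\frac t2\|r-r'\|^2\Big].$$
As $s$ is nonnegative and lower semicontinuous, the right-hand side tends to $s(r)$ when $t\to\infty$. This proves (b).

The domain of $G^*(\gamma,\cdot)$ is the disc of radius $\rho(\gamma)$. On its boundary the function takes exactly the values $0$ and $\rho(\gamma)\omega(\lambda,\mu,w)$, $0<w<1$, in the first case of (c), and only the value $0$ in the second. By convexity, every value on the disc is at most some boundary value. The values are nonnegative and form an interval, which proves (c). ∎

In the variables $(\tau,a,b,z)$, with $\tau\in\mathbb R$, consider the linear ratios given by
$$f_i=3\tau-a_i,\qquad h_i=1+\tau+b_i,\qquad i=1,\dots,m.$$
Let $(P^O_\omega)$ be the problem with the single constraint $G(a,b,z)-\tau\le0$. Let $(P^W_\omega)$ have, in addition, the affine constraints $z\le0$ and $-z\le0$.

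In both problems $h_i\ge1$ on the feasible set, and (CQ) holds at $(1,0,0,0)$. For $(\lambda,\mu)\in\Lambda\times Q$,
$$\lambda^Tf-(\lambda\mu)^Th=\kappa\,[\tau-\gamma^T(a,b)]-\lambda^T\mu,\qquad \kappa=3-\lambda^T\mu,\quad\gamma=\frac{(\lambda,\lambda\mu)}{\kappa}.\tag{3}$$
Since $\|\gamma\|<1$, we have $V(\lambda,\lambda\mu)=-\lambda^T\mu$, so both problems are normalized. Put
$$L(\lambda,\mu)=\kappa\rho(\gamma)=\sqrt{\kappa^2-\|\lambda\|^2-\|\lambda\mu\|^2}\in(\sqrt2,3).$$

**Lemma 3.4.** *Let $(\lambda,\mu)\in\Lambda\times Q$. For $(P^W_\omega)$,*
$$R_O(\lambda,\mu)=\{-\lambda^T\mu\},\qquad R_W(\lambda,\mu)=-\lambda^T\mu-L(\lambda,\mu)J_\omega(\lambda,\mu).$$
*For $(P^O_\omega)$, one has $R_W(\lambda,\mu)=\{-\lambda^T\mu\}$.*

*Proof.* The feasible set of $(P^W_\omega)$ is the cone $\{z=0,\ \tau\ge\|(a,b)\|\}$. A linear function has infimum $0$ or $-\infty$ on it, which gives the formula for $R_O$.

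In both problems, $\varphi_W$ can be finite only if $u_i=\lambda_i\nabla f_i$ and $v_i=-\lambda_i\mu_i\nabla h_i$. Its first two sums then contribute $-\lambda^T\mu$. By (3), an infimum in the third sum can be finite only if the multiplier of the constraint $G-\tau\le0$ equals $\kappa$. That infimum is then $-\kappa G^*(\gamma,\zeta)$ for a suitable $\zeta$.

For $(P^O_\omega)$ we have $\zeta=0$, and the infimum vanishes. For $(P^W_\omega)$ we have $\zeta=(q^--q^+)/\kappa$, where $q^+$ and $q^-$ are the multipliers of $z\le0$ and $-z\le0$. By Lemma 3.3(c), each finite infimum lies in the interval $-LJ_\omega$, and so does an average of $m$ of them. Every point of this interval is obtained with $q_1=\dots=q_m\ge0$. ∎

Given open sets $Q\supseteq U_1\supseteq U_2\supseteq\cdots$, define
$$\omega(\lambda,\mu,w)=\begin{cases}N,&\text{if }\mu\in U_N\text{ and }\frac1{N+1}<w<\frac1N\text{ for some }N\ge1,\\0,&\text{otherwise.}\end{cases}\tag{4}$$
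This function is lower semicontinuous. If $\mu\in\bigcap_NU_N$, it is unbounded in $w$. If $\mu\notin U_N$, it is less than $N$ for all $\lambda$ and $w$.

**Theorem 3.4.** *A set $E\subseteq Q$ equals $I_{FW}\cap Q$ for some normalized problem if and only if it is $G_\delta$. The problem can be chosen with linear ratios, and so that neither the ratios nor the feasible set depend on $E$.*

*Proof.* Necessity is Theorem 3.2. For sufficiency write $E=\bigcap_NU_N$ with decreasing open sets $U_N\subseteq Q$, and take $(P^W_\omega)$ with $\omega$ from (4). Lemmas 3.4 and 3.2(b) give $I_{FW}\cap Q=E$. ∎

**Example 3.1.** Let $m=1$, and let $U_N$ be $(0,1)$ without the fractions of denominator at most $N$. The problem $(P^W_\omega)$ minimizes $(3\tau-a)/(1+\tau+b)$ over a circular cone. For all $\mu\in(0,1)$,
$$D_F^{(\mu)}=(-\infty,-\mu],\qquad D_O^{(\mu)}=\{-\mu\}.$$
If $\mu$ is irrational, then $D_W^{(\mu)}=D_F^{(\mu)}$. If $\mu=j/l$ in lowest terms, then
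$$D_W^{(\mu)}=\big[-\mu-(l-1)\sqrt{8-6\mu},\ -\mu\big].$$
No normalized problem has $I_{FW}\cap Q$ equal to the set of rational points of $Q$, because that set is not $G_\delta$.

**Theorem 3.5.** *A set $E\subseteq Q$ equals $I_{FO}\cap Q$ for some normalized problem if and only if it is a $G_\delta$ lower set. The problem can be chosen with affine denominators and affine constraints.*

*Proof.* Necessity follows from Theorems 3.1 and 3.2. Conversely, write $Q\setminus E$ as an increasing union of compact sets $K_N$. The sets $U_N=Q\setminus(K_N+\mathbb R^m_+)$ are decreasing open lower sets. Their intersection is $E$, because $E$ is a lower set. Take $\omega$ from (4) and consider
$$f_i=2G(a,b,z)-a_i,\qquad h_i=1+b_i,\qquad A=\{(a,b,z):b\ge0,\ z\ge0\}.$$
Condition (CQ) holds at $0$. By Lemma 3.3(a), $V(\lambda,\lambda\mu)=-\lambda^T\mu$ on $\Lambda\times Q$, so the problem is normalized.

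The second infimum in $\varphi_O(\lambda,\lambda\mu,p)$ is finite exactly when $p=(0,\lambda\mu',\zeta)$ with $\mu'\ge\mu$ and $\zeta\ge0$. For such $p$,
$$\varphi_O=-\lambda^T\mu-2G_A^*(r),\qquad r=\tfrac12(\lambda,\lambda\mu',\zeta)\ge0 .$$
By Theorem 2.1(a),
$$G_A^*(r)=\min\{G^*(r+d):d\in\{0\}\times\mathbb R^m_+\times\mathbb R^2_+\}.$$
Adding a nonzero $d$ increases the norm of $r$. Hence $G_A^*(r)=+\infty$ if $r\notin\mathbb B$, and $G_A^*(r)=s(r)$ if $r\in\mathbb S$. In all cases $G_A^*(r)\le G^*(r)$.

If $\mu\in E$, fix $\lambda$, take $\mu'=\mu$, and vary $\zeta>0$ subject to $r\in\mathbb S$. This is possible because $\|(\lambda,\lambda\mu)\|<2$. The resulting values $s(r)$ are unbounded, so $\mu\in I_{FO}$ by Lemma 3.2(b).

If $\mu\in Q\setminus U_N$ for some $N$, then no $\mu'\ge\mu$ lies in $U_N$. By Lemma 3.3(c), all finite values $G_A^*(r)$ above are at most $N$, uniformly in $\lambda$. Thus $\mu\notin I_{FO}$. ∎

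### 3.4 Prescribing the inclusions between the other two duals

For suitable $\omega$, dropping the constraint $z=0$ exchanges the two intervals computed for $(P^W_\omega)$ in Lemma 3.4.

**Lemma 3.5.** *Suppose that $\sup_w\omega(\lambda,\mu,w)=1$ on $\Lambda\times Q$. Then $(P^O_\omega)$ satisfies*
$$R_O(\lambda,\mu)=-\lambda^T\mu-L(\lambda,\mu)J_\omega(\lambda,\mu)\qquad\text{on }\Lambda\times Q.$$

*Proof.* Here $J_\omega(\lambda,\mu)$ is $[0,1]$ or $[0,1)$, and the feasible set is the epigraph of $G$. A linear function is bounded below on this set exactly when it has the form $t(\tau-r^T\eta)$ with $t\ge0$ and $r\in\mathbb B$. Its infimum is then $-tG^*(r)$.

Choosing $p$ in $\varphi_O$ amounts to splitting the linear part of (3) into two linear functions. Thus $R_O=-\lambda^T\mu-\kappa H$, where $H$ is the set of numbers
$$\theta G^*(r')+(1-\theta)G^*(r''),\qquad r',r''\in\mathbb B,\quad 0\le\theta\le1,\quad\theta r'+(1-\theta)r''=(\gamma,0).$$
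The set $H$ is an interval with minimum $0$ by Lemma 3.1. Taking $\theta=\frac12$ and the points $(\gamma,\pm\zeta)\in\mathbb S$ shows that $H\supseteq\rho(\gamma)J_\omega(\lambda,\mu)$.

For the reverse inclusion write $r'=(\gamma',\zeta')$ and $r''=(\gamma'',\zeta'')$. Lemma 3.3(c) and the concavity of $\rho$ give
$$\theta G^*(r')+(1-\theta)G^*(r'')\le\theta\rho(\gamma')+(1-\theta)\rho(\gamma'')\le\rho(\gamma).$$
Suppose that equality holds throughout. Then $0<\theta<1$, because $G^*(\gamma,0)=0<\rho(\gamma)$. Strict concavity forces $\gamma'=\gamma''=\gamma$, and so $G^*(\gamma,\zeta')=\rho(\gamma)$. By Lemma 3.3(c), $1\in J_\omega(\lambda,\mu)$. Hence $H=\rho(\gamma)J_\omega(\lambda,\mu)$. ∎

For $B\subseteq\Lambda\times Q$ write $B^\mu=\{\lambda:(\lambda,\mu)\in B\}$.

**Lemma 3.6.** *Let $B_O,B_W\subseteq\Lambda\times Q$ be analytic. There is a normalized problem with linear ratios, $n=4m+6$ and $k=6$ such that, for $\{X,Y\}=\{O,W\}$ and $\mu\in Q$,*
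$$D_X^{(\mu)}\subseteq D_Y^{(\mu)}\iff B_X^\mu\subseteq B_Y^\mu .$$

*Proof.* By Theorem 2.2(a), $B_X$ is the projection of $\bigcap_{N\ge1}T_N$ for some open sets $T_N\subseteq\Lambda\times Q\times(0,\frac12)$. Let $\mathbf 1_N$ be the $0$–$1$ indicator of the open set $T_N\cup\{w>1-2^{-N}\}$, and put
$$\omega_X=\sum_{N\ge1}2^{-N}\mathbf 1_N .$$
This function is lower semicontinuous, is at most $1$, and tends to $1$ as $w\to1$. It equals $1$ exactly on $\bigcap_NT_N$. So $J_{\omega_X}(\lambda,\mu)$ is $[0,1]$ on $B_X$ and $[0,1)$ elsewhere.

Take $(P^O_{\omega_O})$ and $(P^W_{\omega_W})$ in disjoint sets of variables. Form a new problem by adding their numerators, adding their denominators and imposing all their constraints. It is normalized. Its function $\varphi_X$ is the sum of the two original functions in independent dual variables, so the intervals $R_X$ add. By Lemmas 3.4 and 3.5,
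$$R_X(\lambda,\mu)=-2\lambda^T\mu-L(\lambda,\mu)J_{\omega_X}(\lambda,\mu),\qquad X\in\{O,W\}.\tag{5}$$
Together with (1), this proves the implication from right to left.

For the converse fix $\mu\in Q$. We claim that $L(\cdot,\mu)$ is strictly concave on $\Lambda$. Let $\lambda=\theta\lambda'+(1-\theta)\lambda''$ with $\lambda'\ne\lambda''$ and $0<\theta<1$. The quantities in (3) satisfy
$$\kappa=\theta\kappa'+(1-\theta)\kappa'',\qquad\kappa\gamma=\theta\kappa'\gamma'+(1-\theta)\kappa''\gamma'',\qquad\gamma'\ne\gamma''.$$
The claim follows from $L=\kappa\rho(\gamma)$ and the strict concavity of $\rho$.

Now let $\lambda^0\in B_X^\mu\setminus B_Y^\mu$. Every affine function on $\Lambda$ has the form $\lambda^Td$. A supporting affine function at $\lambda^0$ therefore gives $d\in\mathbb R^m$ with $\lambda^Td\ge L(\lambda,\mu)$ on $\Lambda$, with equality exactly at $\lambda^0$. By (1) and (5), the point $-2\mu-d$ belongs to $D_X^{(\mu)}$ and not to $D_Y^{(\mu)}$. ∎

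**Theorem 3.6.**

(a) *Let $m\ge2$ and $S,T\subseteq Q$. There is a normalized problem with $I_{OW}\cap Q=S$ and $I_{WO}\cap Q=T$ if and only if $S$ and $T$ are $\Pi^1_2$ sets.*

(b) *Let $m=1$. A subset of $Q$ equals $I_{OW}\cap Q$ for some normalized problem if and only if it is the union of an analytic and a coanalytic set. The same holds for $I_{WO}$.*

*In both cases the problem can be chosen with linear ratios, $4m+6$ variables and six convex constraints.*

*Proof.* Necessity is Theorem 3.3.

(a) Choose disjoint nonempty relatively open sets $\Lambda_1,\Lambda_2\subseteq\Lambda$. They are uncountable Polish spaces because $m\ge2$. By Theorem 2.2(b), $Q\setminus S$ and $Q\setminus T$ are the projections of coanalytic sets $C_1\subseteq\Lambda_1\times Q$ and $C_2\subseteq\Lambda_2\times Q$. Apply Lemma 3.6 with
$$B_W=(\Lambda\times Q)\setminus C_1,\qquad B_O=(\Lambda\times Q)\setminus C_2 .$$
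Then $\mu\in Q$ lies in $I_{OW}$ exactly when $C_1^\mu\subseteq C_2^\mu$. These two sets are disjoint, so this means $C_1^\mu=\emptyset$, that is, $\mu\in S$. The argument for $I_{WO}$ is symmetric.

(b) Here $\Lambda$ is a single point, and Lemma 3.6 gives $I_{XY}\cap Q=B_Y\cup(Q\setminus B_X)$ for arbitrary analytic sets $B_X,B_Y\subseteq Q$. ∎

**Corollary 3.1.** *Let $m\ge2$ and assume that ZFC is consistent. The statement "$I_{OW}\cap Q$ is Lebesgue measurable for every normalized problem with $m$ objectives" can be neither proved nor refuted in ZFC. The same holds for $I_{WO}$. For $m=1$ both statements are true.*

*Proof.* By Theorem 3.6(a), each statement is equivalent to the measurability of all $\Pi^1_2$ subsets of $Q$. Apply Theorem 2.2(c), multiplying the nonmeasurable set by $(0,1)^{m-1}$. For $m=1$ use Theorems 3.3 and 2.2(a). ∎

### 3.5 The case of affine data

The constructions above need at least one nonlinear function. For affine data, three of the four sets become trivial.

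**Theorem 3.7.** *Let all $f_i$, $h_i$ and $g_j$ be affine.*

(a) *$I_{OW}=M$.*

(b) *$I_{FW}=M$ if $q^Tg\equiv-1$ for some $q\ge0$. Otherwise $I_{FW}=\emptyset$.*

(c) *$I_{FO}=M$ if some linear function is bounded but not constant on $A$. Otherwise $I_{FO}=\emptyset$.*

*Proof.* An affine function is bounded below on $\mathbb R^n$ only if it is constant. Averaging the $q_i$ in $\varphi_W$ therefore gives
$$R_W(\lambda,\mu)=\{c:\ \lambda^Tf-(\lambda\mu)^Th+q^Tg\equiv c\ \text{ for some }q\ge0\}.\tag{6}$$

(a) If an affine function $\ell$ is bounded below on $A$, linear programming duality gives $q\ge0$ with $\ell+q^Tg\equiv\inf_A\ell$. Apply this to both infima in $\varphi_O$ and add the identities. By (6), $R_O\subseteq R_W$.

(b) Let $\mu\in M$. If such a $q$ exists, every nonempty set (6) is unbounded below. Conversely, suppose that the union of the sets (6) is unbounded below. The polyhedron of triples $(\lambda,q,c)$ with $\lambda\in\operatorname{cl}\Lambda$ satisfying the conditions in (6) then has a recession direction $(0,q,-1)$. This means that $q\ge0$ and $q^Tg\equiv-1$. Now use Lemma 3.2(b).

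(c) Let $\mu\in M$. Suppose that $d^Tx$ is bounded on $A$ and that $d^Tx^2<d^Tx^1$ for some $x^1,x^2\in A$. If $\varphi_O$ is finite at $p$, it is finite at $p+td$ for all $t\ge0$. Evaluating its two infima at $x^1$ and $x^2$, respectively, shows that these values tend to $-\infty$. So $\mu\in I_{FO}$.

Suppose instead that every linear function bounded on $A$ belongs to the space $Z$ of linear functions constant on $A$. Adding an element of $Z$ to $p$ does not change $\varphi_O$. The formula for $\varphi_O(\lambda,\lambda\mu,p)$ defines a concave function on $\operatorname{cl}\Lambda\times Z^\perp$ whose domain is a polyhedron. Any recession direction of this domain has the form $(0,d)$ with $d^Tx$ bounded on $A$, so $d\in Z\cap Z^\perp=\{0\}$. The domain is therefore a polytope, and the function is bounded below on it. So $\mu\notin I_{FO}$. ∎

The fourth inclusion remains difficult to decide. The proof adapts the standard reduction of satisfiability to hypergraph two-colouring (cf. [12]).

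**Theorem 3.8.** *Given affine rational data and a rational $\mu\in M$, with $m$ part of the input, it is $\Pi_2^p$-hard to decide whether $\mu\in I_{WO}$. For $m=1$ it is NP-hard.*

*Proof.* Consider a formula in conjunctive normal form with $m-1$ universal variables and some existential variables. Deciding whether every assignment of the former extends to a satisfying assignment is $\Pi_2^p$-complete ([16]). For $m=1$ it is the satisfiability problem.

Form a hypergraph whose vertices are all literals and two further points $o,o'$. Its edges are

- $\{o,o'\}$ and each pair of complementary existential literals;
- $\{\ell,o'\}$ for each universal literal $\ell$;
- $C\cup\{o\}$ for each clause $C$.

For an assignment $\epsilon\in\{0,1\}^{m-1}$, let $N_\epsilon$ be the vertex set with the true universal literals removed. Reading the class of $o$ as "false" and that of $o'$ as "true", we see that $\epsilon$ extends exactly when $N_\epsilon$ can be partitioned into two sets containing no edge.

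Take one variable $x_j$ for each vertex, with the constraints $-x_j\le0$ and $1-\sum_{j\in H}x_j\le0$ for every edge $H$. Let $h_i=1$, $\mu=e$ and $f_i=1+c_i^Tx$. Put $t_i=2m\lambda_i-1$ for $i<m$. Choose the $c_i$ so that, on $\Lambda$, the vector $c(\lambda)=\sum_i\lambda_ic_i$ has coordinate $1-t_i$ at the $i$-th universal variable, $t_i$ at its negation, and $1$ elsewhere.

Then $V(\lambda,\lambda\mu)$ is finite exactly on the closed cube $K=\{\lambda:e^T\lambda=1,\ t\in[0,1]^{m-1}\}\subseteq\Lambda$. At its vertex $t=\epsilon$, the support of $c(\lambda)$ is $N_\epsilon$.

Let $\lambda\in K$. Evaluating the identity in (6) at $x=0$ shows that $R_W\subseteq[0,+\infty)$. Using only the multipliers of the constraints $-x_j\le0$ shows that $0\in R_W$. As shown above, $R_O\subseteq R_W$. A linear function has infimum $0$ on $A$ exactly when its coefficients are nonnegative and its support contains no edge. Hence $0\in R_O$ at the vertex $t=\epsilon$ if and only if $\epsilon$ extends.

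Suppose that every $\epsilon$ extends, and let $y\in D_W^{(\mu)}$. Then $\lambda^Ty\ge0$ at some point of $K$, hence at some vertex. Lemma 3.2(a) gives $y\in D_O^{(\mu)}$.

If some $\epsilon$ does not extend, choose $y$ with $\lambda^Ty\le0$ on $K$ and equality exactly at the corresponding vertex. By (1), $y\in D_W^{(\mu)}\setminus D_O^{(\mu)}$. ∎

To summarize, the four duals have the same maximal elements at every positive parameter by [3], while Theorems 3.4–3.6 list all subsets of $Q$ on which each remaining inclusion can hold for a normalized problem. The pair $(I_{OW},I_{WO})$ is classified jointly for $m\ge2$. We have not classified the joint behaviour of all four sets, nor their traces on the boundary of $M$.
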